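# A Canonical Core–Wheel Decomposition for Lossless Sparsification of Higher-Order Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse higher-order graph networks discard tuple states and usually lose distinguishing power. Lossless savings are known for the 2-dimensional folklore Weisfeiler–Lehman test (2-FWL) across cut vertices and separation pairs, where classical canonical decompositions exist. We prove a coarse decomposition of this kind for separators of every size.

For each fixed $s$, every connected graph has a canonical tree decomposition of bounded adhesion and logarithmic depth with two kinds of bags. A *core* cannot be split into two large parts by $s$ vertices. A *wheel* is a ring of sets of at most $s$ vertices, together with boundedly many hubs. The decomposition is computable in time $O_s(1)\,n^{O(1)}$.

For each fixed $k\ge2$, it yields an invariant message passing scheme that, with injective aggregation, separates every pair of graphs separated by $k$-FWL. The scheme keeps $O_{s,k}(n\log n+n\,b^{k-1})$ states instead of $n^k$, where $b$ is the size of the largest unbreakable vertex set. The constants are large, and the results are theoretical.

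## 1 Introduction

The $k$-FWL hierarchy is the usual measure of expressiveness for higher-order graph networks. Its $n^k$ states are too many for most applications, so practical models retain only some of them. L2GNN, due to Bai et al. [1], keeps triplets generated by short walks and restricts replacements to nearby nodes. This has a price: the model separates none of the 100 CFI pairs in the BREC benchmark, whereas 3-WL separates 60. Its authors propose adaptive selection of states and candidates as a next step.

One way to adapt without loss is to follow connectivity. Dense 2-FWL computation can be confined to blocks [2], and further to the parts left by separation pairs [3]. Both methods rely on a decomposition that is *canonical*, since otherwise the output could depend on node indices.

Larger separators cross each other, and no canonical choice among them need exist. A long cycle has many balanced separators of size two, but its only nonempty invariant vertex set is the whole cycle. Two questions arise: *(i) are cycle-like structures the only obstruction to splitting a graph canonically along separators of a given size? (ii) can dense computation be confined, for every $k$, to the parts that cannot be split?*

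We answer both affirmatively, up to constants that depend on the separator size $s$ and the order $k$. There are three contributions.

- **A canonical separator or a canonical ring.** A connected graph with a balanced separator of size $s$ has a canonical bounded set whose removal shrinks every component by a constant factor. At most one component is exempt, and it carries a canonical ring (Theorem 5.1). No symmetry or sparsity is assumed.
- **A decomposition of all connected graphs.** Recursion gives a canonical decomposition into cores and wheels, with bounded adhesion and logarithmic depth, in fixed-parameter time (Theorem 5.2).
- **Lossless sparsification at every order.** Dense aggregation on cores and sparse aggregation on wheels retain the graph-level power of $k$-FWL (Theorem 5.3 and Proposition 5.4). One decomposition serves every $k$ and every choice of node features.

## 2 Preliminary concepts

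### 2.1 The basic notation

Input graphs are finite and simple. We write $N(D)$ for the vertices outside $D$ with a neighbor in $D$. Fix $s\ge1$. *Bounded* means bounded by a computable function of $s$. A construction is *canonical* if every isomorphism between two graphs carries the result for one to the result for the other.

**Separations.** A *separation* of an $n$-vertex graph $(V,E)$ is a map $f:V\to\{1,0,-1\}$ such that no edge joins the values $1$ and $-1$. Its level sets are $A(f)$, $S(f)$ and $B(f)$, respectively, and its *order* is $|f|=|S(f)|$. The negation $-f$, the pointwise maximum $f\vee g$ and the pointwise minimum $f\wedge g$ are separations, and

$$|f\vee g|+|f\wedge g|=|f|+|g|.\tag{1}$$

The *mass* of $f$ is $\mu(f)=|A(f)|+|S(f)|/2$. We call $f$ *$\gamma$-wide* if $\gamma n\le\mu(f)\le(1-\gamma)n$.

A set $X$ is *$(q,s)$-unbreakable* if every separation of order at most $s$ has $|X\cap A(f)|\le q$ or $|X\cap B(f)|\le q$. A set that is unbreakable in a subgraph is unbreakable in the whole graph.

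### 2.2 The Weisfeiler–Lehman test

For $k\ge2$, $k$-FWL colors each $k$-tuple by its isomorphism type and then iterates

$$c^{(t+1)}_{\mathbf v}=\mathrm{HASH}\Big(c^{(t)}_{\mathbf v},\{\!\{(c^{(t)}_{\mathbf v_{(1\to w)}},\dots,c^{(t)}_{\mathbf v_{(k\to w)}})\mid w\in V\}\!\}\Big),$$

where $\mathbf v_{(i\to w)}$ replaces the $i$-th entry by the candidate $w$. The vector indexed by $w$ is a *bundle*.

Two structures with unary and binary relations are $k$-FWL-equivalent exactly when Duplicator wins the bijective $(k+1)$-pebble game [4, 5]. In each round Spoiler lifts a pebble pair, Duplicator chooses a bijection, and Spoiler places the pair on an element and its image. Duplicator must maintain a partial isomorphism.

## 3 Related work

**Sparse FWL models.** L2GNN [1] selects states by locality. The lossless methods [2, 3] treat $k=2$ and separators of size at most two. Our result covers every order and every separator size, with much larger constants.

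**Canonical decompositions.** Exact decompositions are known for separators of size two [6], three [7] and four [8]. Canonical trees of tangles exist for all sizes [9], but their bags need not be unbreakable. Cygan et al. [10] decompose every graph into unbreakable bags, and Lokshtanov et al. [11] adapt this to isomorphism testing. The cycle shows that unbreakable bags alone cannot give a canonical decomposition. We show that wheels are the only additional bags needed, if the adhesion may exceed $s$.

**Ring-like graphs.** The closest precedent for Theorem 5.1 is the theorem of DeVos and Mohar [12] that small separations with large sides force a ring in *vertex-transitive* graphs of large diameter. Their bounds are polynomial, while ours are not.

**Borrowed techniques.** Lemma A.1 adapts important separators [13] and the chips of [10]. The ranking in Lemma A.9 follows the treatment of two-ended graphs in [12]. The uncrossing in Lemma A.10 is from [14], and the doubling on wheels is that of Karp, Miller and Rosenberg [15]. We prove the versions we need.

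## 4 Method

### 4.1 Overview

We decompose the graph without looking at its features and process the decomposition from the leaves upward. Each part sends a code to its parent. All hashes and multiset aggregations are injective. We describe connected graphs; a disconnected graph receives the multiset of the outputs of its components.

### 4.2 The core–wheel decomposition

**Definition 4.1 (Ring).** A *ring* of a connected $n$-vertex graph $H$ is a cyclic sequence $R_1,\dots,R_m$ of sets of at most $s$ vertices, with nonempty union $R$ and $m\le2|R|$, such that:

1. the sets containing any given vertex are cyclically consecutive;
2. each edge of $H[R]$, and the neighborhood of each component of $H-R$, lies in some $R_i$;
3. each component of $H-R$ has at most $n/2$ vertices.

Rings that differ by a rotation or reflection are identified.

**Definition 4.2 (Core–wheel decomposition).** The decomposition is a rooted tree of connected vertex sets, called *pieces*, with root $V(G)$. Each piece $C$ has a nonempty subset $\mathrm{top}(C)$, and its children are the components of $G[C]-\mathrm{top}(C)$. Its *adhesion set* is $N(C)$ and its *bag* is $X_C=N(C)\cup\mathrm{top}(C)$. These bags form a tree decomposition of $G$.

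The decomposition has *parameter* $c$ if every adhesion set has at most $c$ vertices and every piece is designated as one of the following:

- a *core*, for which $X_C$ is $(c,s)$-unbreakable in $G$;
- a *wheel*, for which $\mathrm{top}(C)$ is the union of a specified ring of $G[C]$. Its *hubs* are the vertices of $N(C)$.

### 4.3 The state initialization

We define $\mathrm{code}(C,\mathbf x)$ for each piece $C$ and each enumeration $\mathbf x$ of $N(C)$.

A *port* of $C$ is an enumeration $\mathbf y$ of the adhesion set of a child. Its *label* consists of its length and the multiset of the values $\mathrm{code}(D,\mathbf y)$ over all children $D$ with that adhesion set.

The *part structure* $\mathfrak A(C,\mathbf x)$ has the vertices of $X_C$ and the ports as its elements. It records node features, edges, port labels, the relations "$v$ is the $i$-th entry of $\mathbf y$", and the relation "$\mathbf y$ and $\mathbf y'$ enumerate the same set". Unary predicates mark each $x_i$ and record all relations to it.

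### 4.4 The FWL-style aggregation and readout

**Cores.** Run $k$-FWL on $\mathfrak A(C,\mathbf x)$. If the structure has $r$ elements, the code consists of $r$ and the color histogram after $2r^k$ rounds.

**Wheels.** A *frame* is a position $i$ together with an enumeration of $R_i$. A state of length $\ell$ consists of a direction $d=\pm1$, a frame $a$ at some position $i$, and a frame $a'$ at $i+d\ell$.

Its color for $\ell=1$ records the equalities, edges and features on the tuple $\mathbf x aa'$, and the positions and labels of all ports within that tuple. For $\ell>1$,

$$c_\ell(a,a',d)=\{\!\{\big(c_{\lfloor\ell/2\rfloor}(a,w,d),\,c_{\lceil\ell/2\rceil}(w,a',d)\big)\mid w\text{ a frame at }i+d\lfloor\ell/2\rfloor\}\!\}.$$

This is a 2-FWL update with a bounded candidate set. We retain only the lengths obtained from $m$ by repeated halving. The code consists of $m$ and the multiset of all colors $c_m(a,a,d)$.

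**Readout.** Each code also records whether its piece is a core or a wheel. The output is the code of the root.

## 5 Theoretical properties

All proofs are in Appendix A. The exponents written $O(1)$ do not depend on $s$.

### 5.1 The structure theorems

**Theorem 5.1 (Canonical separator or canonical ring).** *For every $s$ there are $c$, $\rho>0$ and $\beta_s\in(0,1/4]$ with the following property. Let $H$ be a connected $n$-vertex graph with a $\beta_s$-wide separation of order at most $s$. Then $H$ has a canonical set $Z$ of at most $c$ vertices such that every component of $H-Z$ has at most $(1-\rho)n$ vertices, apart from at most one canonically designated component, which has a canonical ring. The hypothesis can be tested, and these objects computed, in deterministic time $O_s(1)\,n^{O(1)}$.*

In particular, if all orbits of $\mathrm{Aut}(H)$ have more than $c$ vertices, then $Z$ is empty and $H$ itself has a canonical ring.

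**Theorem 5.2 (Canonical decomposition).** *For every $s$ there is $c$ such that every connected $n$-vertex graph has a canonical core–wheel decomposition with parameter $c$ and depth at most $c\log_2(2n)$. It is computable in deterministic time $O_s(1)\,n^{O(1)}$.*

Wheels cannot be omitted when $s\ge2$. The root bag of a long cycle must be the whole cycle, which is not unbreakable.

### 5.2 The expressive power and complexity

**Theorem 5.3 (No loss).** *Fix $s\ge1$ and $k\ge2$, and apply Section 4 to the decomposition of Theorem 5.2. Isomorphic graphs with node features receive equal outputs. Graphs distinguished by $k$-FWL receive different outputs.*

**Proposition 5.4 (Cost).** *There is $q=q(s)$ such that, if $b$ is the largest size of a $(q,s)$-unbreakable set in $G$, the scheme has $O_{s,k}(n\log n+n\,b^{k-1})$ states and $O_{s,k}(n\log n+n\,b^{k})$ bundles.*

## 6 Conclusion

For separators of any fixed size, rings are the only obstruction to splitting a graph canonically, up to bounded losses. Rings can be encoded with near-linearly many states. The dense cost of $k$-FWL therefore needs to be paid only on unbreakable sets.

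## A Additional material

In A.1–A.5, $H=(V,E)$ is connected and has $n$ vertices. The proof of Theorem 5.1 has three stages.

1. A vote identifies every vertex at which a wide separation of minimum order cannot advance by a small step.
2. If no vertex is elected, such a separation sweeps through the graph and exhibits it as a line or a cycle.
3. A line gives a canonical separator, and a cycle gives a canonical ring.

### A.1 Lattices and chips

Prescribe upper or lower bounds on the values of some vertices. By (1), the separations of minimum order subject to these bounds are closed under $\vee$ and $\wedge$. We call this family a *flow lattice*. Its least and greatest members are computable by maximum flow. We write $L(P,Q)$ for the lattice with value $1$ prescribed on $P$ and $-1$ on $Q$.

The *generators* of a flow lattice are its least member and, for each $v$ and $t\in\{0,1\}$, its least member with $f(v)\ge t$, if one exists. Every member is the join of the generators below it.

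For $\gamma\le1/3$, we can therefore find a $\gamma$-wide member in polynomial time whenever one exists. Either some generator is $\gamma$-wide, or the generators of mass below $\gamma n$ have a join of mass at least $\gamma n$. In the second case, joining them one at a time reaches a mass in $[\gamma n,2\gamma n)$.

Now let $T\subseteq V$, and let $\mu_T$ be the mass counted on $T$ only. Suppose that $j\le s$, that $3a\le|T|$, and that

$$|f|\le j\ \Longrightarrow\ \mu_T(f)<a\ \text{ or }\ \mu_T(-f)<a.\tag{2}$$

Call $f$ *thin* if $|f|\le j$ and $\mu_T(f)<a$. By (2), a join of two thin separations is thin whenever its order is at most $j$.

For a nonempty connected set $D$, let $f_D$ be $1$ on $D$, $0$ on $N(D)$ and $-1$ elsewhere. Call $D$ a *pocket* if $f_D$ is thin, and a *chip* if it is a maximal pocket. If $f$ is thin, every component of $A(f)$ is a pocket.

**Lemma A.1.** *(a) Each vertex lies in at most $4^s$ chips.*

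*(b) Let $j=s$. Let $X$ consist of the vertices in no chip and the neighborhoods of all chips. Then $X$ is $(s^24^s,s)$-unbreakable. Each component of $H-X$ lies in a chip $D$, and $|X\cap(D\cup N(D))|\le s^24^s+s$.*

*Proof.* (a) For a nonempty connected set $P$ and a set $Z$, consider the chips $D\supseteq P$ with $Z\subseteq N(D)$, and suppose that one exists. Among the thin separations equal to $1$ on $P$ and $0$ on $Z$, those of minimum order are closed under joins. Let $f^*$ be the greatest of them.

Minimality gives $|f_D\wedge f^*|\ge|f^*|$, so $f_D\vee f^*$ is thin by (1). As $D$ is maximal, it contains the component $P^*$ of $A(f^*)$ containing $P$.

If $N(P^*)\subseteq Z$, then $D=P^*$. Otherwise pick $y\in N(P^*)\setminus Z$, and branch into $(P^*,Z\cup\{y\})$ and $(P^*\cup\{y\},Z)$. The minimum order never falls, and it rises in the second branch because $f^*$ was greatest. Thus $|Z|+|f^*|$ increases along every branch and stays at most $2s$. Starting from $(\{v\},\emptyset)$ gives the bound.

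(b) Let $f$ be thin and $x\in X\cap A(f)$. The component of $A(f)$ containing $x$ is a pocket, so $x$ lies in a chip. Hence $x\in N(D')$ for some chip $D'$.

If $D'$ avoided $S(f)$, it would be a proper subset of that pocket. So $D'$ is one of at most $s4^s$ chips meeting $S(f)$, and $|X\cap A(f)|\le s^24^s$. This proves unbreakability, and taking $f=f_D$ proves the last bound. A vertex outside $X$ lies in a chip whose neighborhood is in $X$, so its whole component lies in that chip. ∎

### A.2 Levels and popular vertices

Set $\sigma=1/(100s)$, $K=(s+1)4^s$ and $\beta_s=1/(4K)$. For $j=s,\dots,1$, set

$$\delta_j=\min(\beta_j,\sigma)/(4s),\qquad \beta_{j-1}=\delta_j/(4K).$$

Assume $n\ge n_0:=100s/\beta_0$. The *level* of $H$ is the least $j\le s$ for which some $\beta_j$-wide separation has order at most $j$, or $s+1$ if there is none. It is positive because $H$ is connected.

Suppose that the level is at least $\kappa$, and write $\beta=\beta_{\kappa-1}$. Then

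$$\text{every }\beta\text{-wide separation has order at least }\kappa.\tag{3}$$

So (2) holds with $T=V$, $j=\kappa-1$ and $a=\beta n$. We use the resulting pockets and chips.

The *anchors* of a vertex $u$ are the sets $D\cup\{y\}$, where $D\ni u$ is a chip and $y\in N(D)$. If $u$ lies in no chip, its only anchor is $\{u\}$. Each vertex has at most $K$ anchors. An anchor is connected and lies in no pocket. Hence a separation that is $1$ on one anchor and $-1$ on another has order at least $\kappa$.

**Lemma A.2.** *(a) Let $|f|\le s$. Apart from at most $K\beta n$ exceptional vertices, every $u\in A(f)$ has the following property: each pocket containing $u$ lies in $A(f)$ and has a neighbor in $A(f)$. In particular, $u$ has an anchor in $A(f)$. The same holds for $B(f)$.*

*(b) All chips are computable in time $O_s(1)\,n^{O(1)}$.*

*Proof.* (a) A pocket violating the claim meets $S(f)$ or has its neighborhood in $S(f)$. Pockets of the first kind lie in at most $s4^s$ chips, each smaller than $\beta n$. Pockets with a fixed neighborhood have a thin join, so those of the second kind cover at most $2^s\beta n$ vertices.

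(b) It suffices to compute $f^*$ for given $P$ and $Z$ in Lemma A.1(a), and then to keep the maximal pockets found. For every vertex $v$, start with $Q=\{v\}$. Let $g$ be the least member of the flow lattice with values $1,0,-1$ prescribed on $P,Z,Q$.

- If $g$ does not exist or $|g|\ge\kappa$, stop.
- If $g$ is thin, record the greatest thin member of the lattice, which is the join of its thin generators.
- Otherwise $-g$ is thin, and the component $D$ of $B(g)$ containing $Q$ is a pocket. Branch over $y\in N(D)$, replacing $Q$ by $D\cup\{y\}$.

Each branching raises the minimum order, because $g$ was least. So the search tree has bounded size.

Since $K\beta\le1/4$, some $v\in B(f^*)$ is not exceptional for $f^*$. By (a), one branch from $v$ keeps $Q\subseteq B(f^*)$ throughout. This branch ends with a thin $g$ of order $|f^*|$, and so it records $f^*$. We return the greatest recorded separation of least order. ∎

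From now on the level is exactly $\kappa\le s$, and $\delta=\delta_\kappa$. A separation is *tight* if it is $\delta$-wide and has order $\kappa$. By Lemma A.2(a), each side of a tight separation contains at least $\delta n/2$ vertices with an anchor on that side.

A triple $(u,v,w)$ *votes* for $z$ if, for some anchors $P$ of $u$ and $Q$ of $v$, the greatest member of $L(P,Q\cup\{w\})$ has order $\kappa$ and is $0$ at $z$. A vertex is *popular* if at least $\delta^3n^3/16$ triples vote for it and it lies in the separator of a tight separation.

Each triple votes for at most $sK^2$ vertices. The popular vertices thus form a canonical bounded set.

For $f\le g$, define the *window* $W(f,g)=\{v:f(v)\le0\le g(v)\}$. The two separations agree outside it.

**Lemma A.3 (Pushing).** *Let $f$ be tight, and let $z\in S(f)$ not be popular. Then some $g\ge f$ of order $\kappa$ has $g(z)=1$ and $|W(f,g)|\le\delta n/2$.*

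*Proof.* Choose $u,v$ with anchors $P\subseteq A(f)$ and $Q\subseteq B(f)$. There are at least $\delta^2n^2/4$ such pairs, and $f\in L(P,Q)$. Let $g$ be the least member of this lattice with $g\ge f$ and $g(z)=1$, if one exists.

Suppose that no choice gives a small enough window. If $g$ exists, choose $w\in B(f)\cap A(g)$; otherwise choose any $w\in B(f)$. There are at least $\delta n/4$ choices in either case.

The lattice $L(P,Q\cup\{w\})$ contains $f$ and is contained in $L(P,Q)$. Its greatest member $h$ satisfies $h\ge f$. If $h(z)=1$, then $g$ exists and $h\ge g$, contradicting $h(w)=-1$. So $h(z)=0$, and $(u,v,w)$ votes for $z$. This makes $z$ popular, a contradiction. ∎

### A.3 Lines and cycles

In A.3 and A.4, assume that no vertex is popular. The *boundary* of a set consists of its vertices that have a neighbor outside it.

**Lemma A.4.** *(a) Let $|V\setminus W|\ge\beta n$. If $|W|\ge\delta n/s$, the boundary of $W$ has at least $\kappa$ vertices. If $|W|\ge\delta n$ and its boundary has at most $\kappa$ vertices, then $W$ is connected.*

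*(b) Let $f\le g$ be $\beta$-wide of order $\kappa$, and let $D$ be a component of $W(f,g)$. The map equal to $g$ on $D$ and to $f$ elsewhere is a separation of order $\kappa$. Moreover, $|S(f)\cap D|=|S(g)\cap D|\ge1$.*

*Proof.* (a) Apply (3) to the separation that is $0$ on the boundary, $1$ on the rest of $W$, and $-1$ elsewhere. For the second claim, each component of $W$ contains a boundary vertex. The largest therefore has at least $\delta n/s$ vertices, and by the first claim it contains the whole boundary.

(b) The map agrees with $g$ on $D\cup N(D)$ and with $f$ off $D$, so it is a separation. So is the map with the roles reversed. Both lie between $f$ and $g$, and their orders sum to $2\kappa$. By (3), both have order $\kappa$, which gives the equality. The boundary of $D$ is nonempty and lies in $S(f)\cup S(g)$. ∎

**Lemma A.5 (Sweeping).** *Let $f$ be tight with $\mu(-f)\ge3s\delta n$. There is a tight $g\ge f$ such that $S(f)\cap S(g)=\emptyset$, $|W(f,g)|\le2s\delta n$, and every component of $W(f,g)$ has at least $\delta n$ vertices.*

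*Proof.* Start with $g=f$ and treat the vertices $z\in S(f)$ in turn. Repeat the following while $g(z)=0$ or the component of $z$ in $W(f,g)$ has fewer than $\delta n$ vertices.

Choose $y\in S(g)$ in that component, taking $y=z$ if possible. Lemma A.3 gives $g'\ge g$ with $g'(y)=1$. Using Lemma A.4(b), change $g$ to $g'$ only on the component of $W(g,g')$ containing $y$.

Every vertex added to the window during the turn of $z$ joins the component of $z$. The last push of the turn is either its first push or starts from a component smaller than $\delta n$. So a turn adds at most $3\delta n/2$ vertices.

The window therefore always has at most $2s\delta n$ vertices. This keeps $g$ tight and $g'$ $\beta$-wide, as the two lemmas require. The process ends because $g$ strictly increases. By Lemma A.4(b), every final component contains some $z\in S(f)$. ∎

A *chain* is a linear or cyclic sequence of vertex sets, called *slices*, that cover all vertices and edges and are disjoint unless consecutive. A cyclic chain has at least four slices. Intersections of consecutive slices are *links*.

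A *fine line* is a linear chain with links of size $\kappa$. A *fine cycle* is a cyclic chain with links of size $\kappa/2$. In both, every slice must be connected and have between $\delta n$ and $\sigma n$ vertices.

**Lemma A.6.** *$H$ has a fine line or a fine cycle.*

*Proof.* Take a $\beta_\kappa$-wide separation of order $\kappa$. Apply Lemma A.5 repeatedly to it and to its negation. We obtain tight separations $f_1\le\dots\le f_M$ with disjoint separators. The sets

$$\{f_1\ge0\},\quad W(f_1,f_2),\ \dots,\ W(f_{M-1},f_M),\quad\{f_M\le0\}$$

form a linear chain with sizes between $\delta n$ and $4s\delta n\le\sigma n$. The end slices are connected by Lemma A.4(a). If all windows are connected, this is a fine line.

Otherwise let $W(f_i,f_{i+1})$ be disconnected. By Lemma A.4, each of its components $D$ satisfies $2|S(f_i)\cap D|\ge\kappa$. So there are exactly two components $D_1,D_2$, each containing half of both separators. Then

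$$\{f_i\ge0\},\quad D_1,\quad\{f_{i+1}\le0\},\quad D_2$$

is a cyclic chain with links of size $\kappa/2$ and slices of size at least $\delta n$. All slices of such a chain are connected, by Lemma A.4(a). There are at most $2/\delta$ of them, so it suffices to show that a slice larger than $\sigma n$ can be split.

Let $W_0,W_1,W_2,W_3$ be consecutive slices with $|W_2|>\sigma n$. Put $L_1=W_1\cap W_2$ and $L_2=W_2\cap W_3$. Let $f$ be $0$ on the two outer links of $W_0\cup W_1$, $1$ on the rest of this set, and $-1$ elsewhere. Define $f^+$ likewise from $W_0\cup W_1\cup W_2$.

A separation $g$ of order $\kappa$ with $f\le g\le f^+$ divides $W_2$ into
$$W'=W_2\cap\{g\ge0\},\qquad W''=W_2\cap\{g\le0\}.$$
Their intersection $L'$ has $\kappa/2$ vertices. Their boundaries lie in $L_1\cup L'$ and $L'\cup L_2$, respectively.

Start with $g=f$. While $|W'|<\delta n$, the separation $g$ is tight, and Lemma A.4(a) for $W''$ gives some $y\in L'\setminus L_2$. Push at $y$ to obtain $g'$. Since $\mu(-f^+)\ge\delta n-s$, the join $g'\vee f^+$ is $\beta$-wide. By (1) and (3), $g'\wedge f^+$ has order $\kappa$. Replace $g$ by it. This strictly increases $g$ and adds at most $\delta n/2$ vertices to $W'$.

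At the end, both $W'$ and $W''$ have at least $\delta n$ vertices. By Lemma A.4(a), $L'$ is disjoint from $L_1$ and $L_2$. Hence $W',W''$ can replace $W_2$ in the chain. ∎

### A.4 From chains to canonical objects

A fine cycle with $M$ slices defines a connected covering graph $\tilde H$ of $H$. Take a copy $\tilde W_i$ of $H[W_{i\bmod M}]$ for each $i\in\mathbb Z$, and glue consecutive copies along their links. Shifts by multiples of $M$ act transitively on every fiber.

**Lemma A.7 (Uniqueness).** *If $H$ has a fine cycle, it has no fine line, and the covers defined by any two fine cycles are isomorphic over $H$.*

*Proof.* Fix a fine cycle with cover $\tilde H$. Let $T$ be the union of two consecutive slices of a second fine line or cycle. Then $|T|\le2\sigma n$, and its boundary meets at most $4\kappa$ slices of the first cycle. Any other slice that meets $T$ lies inside $T$, being connected. Since $(2+4\kappa)\sigma<1$, some slice misses $T$. Thus $H[T]$ lifts to $\tilde H$, uniquely once one vertex has been lifted.

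Lift these unions successively along the second chain, making consecutive lifts agree on their common connected slice.

For a line, this lifts all of $H$. The image would be a finite component of $\tilde H$, which is impossible. For a cycle with cover $\tilde H'$, we obtain a map $\tilde H'\to\tilde H$ over $H$, and by symmetry one in the opposite direction. Each composite agrees with a shift at one vertex, and hence everywhere. So both maps are isomorphisms. ∎

**Lemma A.8 (Lines).** *Suppose that $H$ has a fine line. Let $U$ be the union of the sets $A(f)$ over all $f$ of order $\kappa$ with $n/4\le\mu(f)\le n/3$. Then $|N(U)|\le2\kappa$, and every component of $H-N(U)$ has at most $4n/5$ vertices.*

*Proof.* Let the slices be $W_0,\dots,W_M$, and take such an $f$. Call a slice *free* if it avoids $S(f)$. Then $f$ is constant on each free slice. At most $2\kappa$ slices are not free, so both signs occur on free slices.

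Choose free slices $W_i,W_j$ of opposite signs, with $i<j$ and no free slice between them. Extend the value on $W_i$ to all earlier slices, and the value on $W_j$ to all later ones. The result is $\beta$-wide and its separator lies in $S(f)$. By (3), the two separators are equal. So all the earlier and later slices were free, and the modification changed nothing.

Thus $f$ belongs to $L(W_0,W_M)$ or to $L(W_M,W_0)$. Within either lattice, the sets $A(f)$ consist of a run of slices from one end and part of at most $2\kappa$ further slices. The join of these $f$ therefore has order $\kappa$ and at most $n/3+2\kappa\sigma n$ vertices of value $1$.

It follows that $|N(U)|\le2\kappa$ and $|U|\le3n/4$. Some link defines a separation with mass in $[n/4,n/3]$, so $|U|\ge n/5$. Each component of $H-N(U)$ lies inside or outside $U$. ∎

**Lemma A.9 (Cycles).** *If $H$ has a fine cycle, it has a canonical ring.*

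*Proof.* Put $p=\kappa/2$. A *cut* is a separation of $\tilde H$ equal to $1$ on all sufficiently early slices and to $-1$ on all sufficiently late ones. The link $\tilde W_i\cap\tilde W_{i+1}$ defines a cut $\ell_i$ of order $p$.

*Minimum cuts.* Let $f$ be a cut of minimum order $p'\le p$. The modification in Lemma A.8 shows that $f$ equals $1$ up to some slice and $-1$ from a later slice on, with at most $\kappa$ slices in between.

Extend this run backward until it covers between $n/3$ and $n/2$ vertices. Project it to $H$, put $0$ on its first link, and put $-1$ outside it. This gives a $\beta$-wide separation of order $p+p'$. By (3), $p'=p$. Minimum cuts form a lattice by (1).

*A ranking.* Identify a cut $f$ with the set of pairs $e=(v,t)$, $t\in\{0,1\}$, such that $f(v)\ge t$. Joins and meets become unions and intersections. Measure mass relative to $\ell_0$, by $\mu(f)=\frac12\sum_v(f(v)-\ell_0(v))$.

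Let $v\in\tilde W_i$ and $e=(v,t)$. Every minimum cut containing $e$ is at least $\ell_{i-\kappa}$, and every minimum cut omitting $e$ is at most $\ell_{i+\kappa}$. Also, $\ell_{i+1}$ contains $e$ and $\ell_{i-2}$ omits it. Hence there are a least minimum cut $e^-$ containing $e$ and a greatest minimum cut $e^+$ omitting it. Both lie between $\ell_{i-\kappa}$ and $\ell_{i+\kappa}$. Define
$$\theta(e)=\mu(e^-)+\mu(e^+)\in\tfrac12\mathbb Z.$$
Consecutive link cuts differ in mass by at most $\sigma n$, so

$$|\theta(e)-2\mu(\ell_i)|\le2\kappa\sigma n\le n/50.\tag{4}$$

If $d\in e^-$, then every minimum cut containing $e$ contains $d$. Thus $d^-\le e^-$ and $d^+\le e^+$, and so $\theta(d)\le\theta(e)$.

For $\tau\notin\frac12\mathbb Z$, the set $f_\tau=\{e:\theta(e)<\tau\}$ is therefore the union of the cuts $e^-$ with $e\in f_\tau$. By (4), it lies between two link cuts. It is thus a finite join of minimum cuts, and so is a minimum cut.

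*The ring.* Assign to $v$ the interval $[\theta(v,0),\theta(v,1)]$. A point $\tau\notin\frac12\mathbb Z$ lies in exactly the $p$ intervals of $S(f_\tau)$. Adjacent vertices have intersecting intervals, since otherwise some $f_\tau$ would give them the values $1$ and $-1$.

A shift by $M$ slices adds $2n$ to $\theta$. So each vertex of $H$ receives an arc of $\mathbb R/2n\mathbb Z$, of length at most $n/25$. Let $R$ be the set of vertices whose arcs have positive length. For each endpoint $x$ of such an arc, let $R_x$ be the set of vertices of $R$ whose arcs contain $x$. Order these sets around the circle.

There are at most $2|R|$ sets. Each arc counted in $R_x$ contains $x-\frac14$ or $x+\frac14$, so $|R_x|\le2p\le s$. Arcs of positive length with a common point also contain a common endpoint, so every edge of $H[R]$ lies in some $R_x$.

All vertices of a component $D$ of $H-R$ receive the same point. The arcs of its neighbors contain this point, so $N(D)$ lies in some $R_x$.

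Finally, lift the vertices of $D$ so that they have the same real value of $\theta$. By (4), they lie in a run of slices $\tilde W_i,\dots,\tilde W_j$ with $\mu(\ell_j)-\mu(\ell_i)\le n/50$. Each vertex of the run outside $\tilde W_i$ contributes at least $\frac12$ to this difference. So $|D|\le\sigma n+n/25\le n/2$.

*Canonicity.* By Lemma A.7, $H$ determines $\tilde H$. Up to negation, the cuts are exactly its separations of finite order with both sides infinite. Two such separations have the same orientation exactly when they differ at finitely many vertices.

The remaining choices are therefore the reference cut and the orientation. Changing the first adds a constant to $\theta$. Changing the second replaces $\theta(v,t)$ by a constant minus $\theta(v,1-t)$. These changes rotate and reflect the circle. ∎

### A.5 Proof of Theorem 5.1

Put $\rho=\beta_0$. Apply the following rules to a current graph, initially $H$.

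- If it has fewer than $n_0$ vertices, add them all to $Z$ and stop.
- If it has popular vertices, add them all to $Z$. Continue with a remaining component if it retains more than a $1-\rho$ fraction of the current vertices, and otherwise stop.
- Otherwise, by Lemmas A.6 and A.7, it has a fine line or a fine cycle, but not both. In the first case add $N(U)$ from Lemma A.8 to $Z$. In the second, designate the current graph and give it the ring of Lemma A.9. Then stop.

Whenever we continue, the level drops. Indeed, take a tight separation through a popular vertex. Its restriction to the new graph has order at most $\kappa-1$ and is $\beta_{\kappa-1}$-wide, because $\delta_\kappa-\rho\ge\beta_{\kappa-1}$. So there are at most $s$ rounds, and $Z$ is bounded. Every rule is canonical, and all undesignated components have the required size.

It remains to bound the time. Determine the level by trying $\kappa=1,2,\dots$ in turn. At each stage, Lemma A.2 computes the anchors and shows that every $\delta_\kappa$-wide separation of order $\kappa$ lies in $L(P,Q)$ for two anchors $P,Q$. The test in A.1 then finds a $\beta_\kappa$-wide one if it exists. With the extra constraint $f(z)=0$, it also decides whether $z$ lies in the separator of a tight separation.

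Votes and pushes need polynomially many flow computations. Lemmas A.5 and A.6 use $O_s(n)$ pushes.

For a line, $v\in U$ exactly when, in $L(W_0,W_M)$ or $L(W_M,W_0)$, the least member with $f(v)=1$ has mass at most $n/3$. This holds because a smaller mass can be raised into $[n/4,n/3]$ by joining successive link separations. For a cycle, each $e^\pm$ is found by a flow computation on $O(s)$ consecutive slices. ∎

### A.6 Proof of Theorem 5.2

Put $c_0=s^24^s+3s+3$.

**Lemma A.10 (Reducing adhesion).** *Let $C$ be a piece whose adhesion set $T=N(C)$ has bounded size greater than $c_0$. One can canonically choose $\mathrm{top}(C)$, in time $O_s(1)\,n^{O(1)}$, so that the bag is $(O_s(1),s)$-unbreakable and every child has fewer than $|T|$ neighbors.*

*Proof.* Work in $G[C\cup T]$. For each pair $P,Q$ with $P\cup Q=T$, let $g_{P,Q}$ be the greatest separation of minimum order subject to being nonnegative on $P$ and nonpositive on $Q$.

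*Case 1: some pair has $|P|,|Q|>s$ and $|g_{P,Q}|\le s$.* Let the top consist of the vertices of $C$ that lie in any of the separators $S(g_{P,Q})$. The bag has bounded size.

Fix a child $D$. Each $g_{P,Q}$ is constant on $D$. Negate it if necessary, exchanging $P$ and $Q$, to obtain a separation $h$ of minimum order for its pair with $h=-1$ on $D$.

Let $f_0$ be $0$ on $T$ and $-1$ on $C$. For any $f\ge f_0$, the meet $f\wedge h$ satisfies the constraints of $h$, so $|f\vee h|\le|f|$ by (1). For the pair assumed in this case, $|f_0\wedge h|\ge|P|>|h|$, so $|f_0\vee h|<|T|$.

Join this $h$ to $f_0$ first, and then join all the others. The result has order less than $|T|$, is nonnegative on the bag, and equals $-1$ on $D$. Its separator contains $N(D)$.

*Case 2: there is no such pair.* Then (2) holds with $j=s$ and $a=s+1$. Take $\mathrm{top}(C)=X\cap C$, with $X$ from Lemma A.1(b). Each child lies in a chip $D'$. Its neighbors lie in $(X\cup T)\cap(D'\cup N(D'))$, which has at most $s^24^s+s+2a<|T|$ vertices. Here $f^*$ is computed by trying all values on $T$.

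In both cases the top is nonempty, since $C$ itself has $|T|$ neighbors. ∎

Starting from the root, treat each piece $C$ by the first applicable rule.

1. If $|C|<n_0$, take $\mathrm{top}(C)=C$.
2. If $|N(C)|>c_0$, use Lemma A.10.
3. If $G[C]$ has level $s+1$, take the set $X$ of Lemma A.1(b) for $G[C]$, with $T=C$ and $a=\beta_s|C|$. It is computable by Lemma A.2(b).
4. Otherwise apply Theorem 5.1 to $G[C]$. If $Z$ is nonempty, take it as the top. The designated component, if there is one, immediately becomes a wheel. If $Z$ is empty, this component is $C$ itself.

All pieces other than these wheels are cores. Their bags are bounded sets, or unbreakable sets enlarged by boundedly many vertices.

Rule 2 decreases the adhesion size. Rules 3 and 4 start from adhesion size at most $c_0$ and increase it by a bounded amount. So the adhesion is bounded, and rule 2 applies only boundedly many times in succession.

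Rules 3 and 4 shrink pieces by a factor of at most $1-\rho$ within two levels of the tree. This gives logarithmic depth. There are at most $n$ pieces, and each step is canonical and runs within the stated time. ∎

### A.7 Proof of Theorem 5.3

Invariance follows from canonicity, since we aggregate over all enumerations, positions and directions.

**Equal codes give equivalent part structures.** For cores, this is the game characterization of $k$-FWL. The joint coloring of two $r$-element structures is stable after $2r^k$ rounds.

For wheels, unfold a pair of equal colors of length $m$. We obtain two closed sequences of frames, each going once around its ring, whose consecutive pairs have equal colors $c_1$. Each vertex occupies consecutive positions. So two entries denote the same vertex exactly when equalities between consecutive frames connect them.

Matching entries therefore defines a bijection between the bags. Every edge of the bag and every port lies within the hubs and one frame. Hence this bijection induces an isomorphism of part structures.

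**Composition.** Suppose that $\mathrm{code}(C,\mathbf x)=\mathrm{code}(C',\mathbf x')$. We show by induction that Duplicator wins the bijective $(k+1)$-pebble game on $G[C\cup N(C)]$ and $G'[C'\cup N(C')]$, with $\mathbf x$ and $\mathbf x'$ as constants.

She maintains a winning position on the part structures. A pebble on the bag is copied to it. A pebble inside a child is represented by a pebble on a port of that child, and all pebbles in children with the same adhesion set use the same port.

Two paired ports have equal labels. She fixes a code-preserving matching between their children and maintains a winning position for each matched pair. These positions exist by induction.

When Spoiler lifts a pebble, she lifts it in the auxiliary games and obtains a bijection $\varphi$ of the part structures. Adhesion sets that still have a pebbled port keep their port pairs and matchings. The same-set relation forces $\varphi$ to map their ports to the ports of their partners.

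For the remaining adhesion sets of size $j$, the pairs $(\mathbf y,\varphi(\mathbf y))$ define a $j!$-regular bipartite multigraph. A perfect matching selects one port pair for each set. She matches the corresponding children by their codes and starts new games on them.

Her bijection is $\varphi$ on the bag, combined with the bijections from the child games. The latter respect their constants, so they restrict to bijections between the children. Spoiler's placement is copied to the auxiliary games. If he chooses a child whose port is already pebbled, the same port pair is used again. This is legal because $\varphi$ respects pebbled pairs.

The position remains a partial isomorphism. Pairs within the bag or within one child are covered by the auxiliary games. Different children are disjoint and nonadjacent. A bag vertex can be adjacent to a child only if it is an entry of that child's port. The part game preserves its position in the port, and the child game preserves adjacency to that position. The unary predicates give the same conclusion for the constants $\mathbf x$.

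At the root, equal outputs thus imply $k$-FWL equivalence. For disconnected graphs, Duplicator plays separately on matched components. ∎

### A.8 Proof of Proposition 5.4

A wheel has boundedly many frames at each of its $m\le2|\mathrm{top}(C)|$ positions. Repeated halving produces $O(\log m)$ lengths, and each state has boundedly many candidates. Tops are disjoint, so all wheels together have $O_s(n\log n)$ states and bundles.

For a core $C$, choose one child for each distinct adhesion set, and one vertex in each chosen child. Let $Y_C$ consist of these vertices and $X_C$. The part structure has $O_s(|Y_C|)$ elements, and there are boundedly many choices of $\mathbf x$.

Let $|f|\le s$. After negation if necessary, $|X_C\cap A(f)|\le c$. A chosen vertex in $A(f)$ belongs to a child that meets $S(f)$, or to one whose adhesion set lies in $X_C\cap\{f\ge0\}$. There are at most $s+2^{c+s}$ such vertices. So $Y_C$ is $(q,s)$-unbreakable for $q=c+s+2^{c+s}$, and $|Y_C|\le b$.

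Since $\sum_C|Y_C|\le(c+2)n$, the cores have $O_{s,k}(n\,b^{k-1})$ states and $O_{s,k}(n\,b^k)$ bundles. ∎

### A.9 Limitations and future work

The decomposition is coarse: its adhesion is a rapidly growing function of $s$, so it does not replace the exact decompositions [6, 7, 8]. The preprocessing is polynomial, and we do not prove a near-linear bound. Theorem 5.3 concerns graph-level distinguishing power, and we do not claim its converse. No saving is guaranteed when an unbreakable set contains a constant fraction of the vertices. We leave open whether the constants in Theorems 5.1 and 5.2 can be made polynomial in $s$.
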